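# Real-Time Ranking with a Bounded Number of Comparisons per Post

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many pairwise comparisons a forum needs to keep its posts ranked while new ones arrive. The posts and their arrival order are arbitrary but fixed in advance. Comparisons are independent and noisy, and satisfy strong stochastic transitivity and the stochastic triangle inequality, as in the Elo models. A post that wins with probability at most 1/2 + η counts as tied with its opponent.

We give a mechanism that makes O(η⁻² log(1/ε)) comparisons at every arrival, however large the forum is. At any given time, with probability 1 − ε, its list has the following property for all r at once: up to ties, all but εr of the first r positions hold posts from the true top r. There is no delay, and the list may be restricted to a sliding window. The cost is optimal up to a constant factor, even for a static collection. With exact comparisons the mechanism is deterministic and makes O(log(1/ε)) comparisons per arrival.

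The εr exceptions cannot be removed. With exact comparisons, placing each of n posts within a factor 1 + ε of its rank after a delay of L steps costs log₂log₂(n/(L+1)) ± O_ε(1) comparisons per post on average.

**Categories and Subject Descriptors:** H.3.3 Information Search and Retrieval [Ranking]

**General Terms:** Algorithms, Theory

**Keywords:** Ranking mechanisms, noisy comparisons, relative error, latency

## 1. INTRODUCTION

A forum that asks its authors to review other posts receives a fixed amount of feedback per post. Sorting needs an amount per post that grows with the size of the forum. Das Sarma, Das Sarma, Gollapudi and Panigrahy [8] therefore proposed to approximate each rank within a factor 1 ± ε, and asked for mechanisms that do so with bounded feedback and low latency.

They showed that comparisons achieve bounded feedback for a static collection with normal scores and normal noise, given reference items at known percentiles. They left their mechanism for a live forum unanalyzed. In a live forum nobody supplies the reference items, the score distribution is unknown, a news event can produce a burst of excellent posts, and old posts expire.

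In this paper we determine what bounded feedback can achieve when nothing is assumed about the scores or the arrival order. If every post must be placed near its rank, a uniform delay must be linear in the size of the forum. If each prefix of the list may contain an ε fraction of mistakes, no delay is needed. Keeping all prefixes accurate in this sense costs, up to a constant factor, as much per post as finding only the best post of a static collection [10].

### Contributions and Outline

1. We separate two meanings of relative error, strict accuracy and prefix accuracy (Section 2), and list the properties we ask of a mechanism (Section 3).
2. For strict accuracy with exact comparisons, we give tight tradeoffs between average bandwidth and latency (Theorems 5.1 and 5.2).
3. Our main result is a prefix-accurate mechanism with zero latency and bounded worst-case bandwidth, in the noise model of Section 4 (Theorem 5.4). Its bandwidth is optimal up to a constant factor (Theorem 5.3).

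Section 6 gives the architecture of the mechanism, and Section 7 contains all proofs. We discuss related work in Section 8 and conclude in Section 9.

## 2. A TAXONOMY OF GUARANTEES

Post t arrives in step t. In each step the mechanism requests comparisons, one after another, between posts that have arrived. It then displays a list. The *live* posts are the last W, where W ≤ ∞ is known. The *rank* of a post is its true position among the live posts, with 1 the best. Its *age* is the number of steps since it arrived.

1. **Strict accuracy.** The list contains every post that is *due*, and possibly others. The position of each listed post is within a factor 1 + ε of its rank among the listed posts. Under *uniform latency* L, a post is due when its age is at least L. Under *proportional latency* λ, it is due when its age is at least λ times its current rank.

2. **Prefix accuracy.** The list contains every live post, including the newest. For every r, all but εr of the first r positions hold posts of rank at most r. Section 4.2 extends this definition to near ties.

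Both notions give the exact order at ranks below 1/ε and become more tolerant further down.

## 3. DESIRABLE PROPERTIES

We adopt three criteria from [8] and add a fourth.

1. **Accuracy** should hold at all ranks simultaneously.
2. **Bandwidth**, the number of comparisons per post, should not depend on the size of the forum. We want the bound in every step, because a reviewer who was not used yesterday cannot be saved for today.
3. **Latency** should be zero, so that the guarantee covers the newest posts.
4. **Robustness.** The mechanism should need no model of the scores or of the arrival order.

## 4. PRELIMINARIES

### 4.1 Probability Model

The posts have an unknown total order ≻. Each comparison of x with y is won by x with probability 1/2 + d(x,y), independently of all others. The order and d are fixed before the mechanism starts. We make the standard assumptions of strong stochastic transitivity and the stochastic triangle inequality [17]: for x ⪰ y ⪰ z,

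$$0\le d(x,y),\ d(y,z)\ \le\ d(x,z)\ \le\ d(x,y)+d(y,z).$$

This covers the logistic and normal noise models of [8] with arbitrary scores, since there d is an increasing concave function of a nonnegative score difference. It also covers a constant error probability and exact comparisons.

Write D(x,y) = max(d(x,y), 0). Considering the three possible locations of y gives, for all triples,

$$D(x,z)\le D(x,y)+D(y,z).$$

### 4.2 Accuracy with Near Ties

A bounded number of reviews cannot separate arbitrarily close posts, so we allow a tolerance η. Let A_r be the best r live posts and z the worst of them. Let B_r ⊇ A_r be the set of live posts y with D(z,y) ≤ η. A list of the live posts is **(ε,η)-accurate** if for every r:

- *Precision:* at most εr of the first r positions hold posts outside B_r.
- *Recall:* at most ε|B_r| posts of A_r lie outside the first |B_r| positions.

If all pairs have |d| > η, then B_r = A_r and both conditions reduce to prefix accuracy.

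### 4.3 Sorting and Screening

A sequence is *γ-sorted* if D(y,x) ≤ γ whenever x precedes y.

**LEMMA 4.1.** *Let M ≥ 2 and 0 < γ < 1. Up to M posts can be inserted into a sequence, with O(γ⁻² log M) comparisons each, so that with probability at least 1 − M⁻³ the sequence is γ-sorted after every insertion.*

A *group* is a sequence of posts together with a post called its *leader*, which need not be a member. The group is *s-pure* if, for every j, at most sεj of its first j members y have D(leader, y) > sη. A single post that leads itself is a 0-pure group.

**LEMMA 4.2.** *Let σ > 0, 0 ≤ s ≤ 1 − σ and M ≥ max(2, 1/(σε)). A group of at most M posts can be screened with O(σ⁻⁵ε⁻³η⁻² log³M) comparisons so that, with probability at least 1 − M⁻³, it passes if it is s-pure and is rejected if it is not (s+σ)-pure.*

## 5. SCHEDULING POSTS FOR REVIEW

Sections 5.1 and 5.2 give the limits on what is possible. Section 5.3 presents the mechanism.

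### 5.1 Strict accuracy

Here comparisons are exact, W = ∞, there are n posts, and 0 < ε < 1. Costs are averages over the n posts.

**THEOREM 5.1.** *Let Λ = n/(L+1) ≥ 4.*

*(a) A strict mechanism with uniform latency L needs (1−δ) log₂log₂Λ − O(1) comparisons per post in expectation on some arrival order. This holds even if it is randomized and, at each step, may misplace each post with probability δ.*

*(b) A deterministic strict mechanism with uniform latency L uses log₂log₂Λ + O_ε(1) comparisons per post.*

Thus bounded bandwidth forces L = Ω(n). Letting worse posts wait longer gives a second tradeoff.

**THEOREM 5.2.** *For 1 ≤ λ ≤ n/2, the best deterministic strict mechanism with proportional latency λ uses Θ_ε(1 + (log log n)/λ) comparisons per post on the worst arrival order.*

### 5.2 A lower bound for prefix accuracy

**THEOREM 5.3.** *Let η ≤ 1/8, ε ≤ 1/32 and n ≥ ε⁻². Any algorithm that produces an (ε,η)-accurate list of n static posts with probability 1 − ε needs Ω(η⁻² log(1/ε)) comparisons per post in expectation on some logistic instance. With exact comparisons, a deterministic algorithm for prefix accuracy needs log₂(1/ε) − 5 per post.*

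### 5.3 A mechanism with bounded bandwidth

#### 5.3.1 Reviewing Mechanism

The mechanism sorts small batches of posts and packs neighbors into groups, each small compared with the number of posts above it. From then on a group is positioned by comparing its leader. Larger batches have far fewer leaders than posts, so they can be treated much more precisely, and the errors form a convergent series.

The basic operation is a **merge** with parameters (σ, s). It takes a collection of groups and has three stages.

1. **Screen.** Apply Lemma 4.2 to pass the groups that are (s−2σ)-pure and discard those that are not (s−σ)-pure. Single posts that lead themselves pass without a test.
2. **Sort.** Order the remaining groups by their leaders, using Lemma 4.1 with γ = ση.
3. **Fuse.** Scan from the top, and let w be the number of posts already output. Take the next group, and append the following groups to it for as long as the total size stays at most σεw. Output the result as one group, with the leader of its last part. Repeat.

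A merge *succeeds* if the guarantees of both lemmas hold in it. Screening matters when there are many near ties. Without it, a good leader attached by mistake to bad members could carry them to the top.

#### 5.3.2 Theoretical Guarantee

**THEOREM 5.4 (main).** *For 0 < ε, η ≤ 1/4 and any W ≤ ∞, there is a mechanism that makes O(η⁻² log(1/ε)) comparisons in every step and has the following guarantee. For every input satisfying Section 4.1 and every step t, the list displayed at step t is (ε,η)-accurate with probability at least 1 − ε.*

*With exact comparisons, a deterministic version makes O(log(1/ε)) comparisons in every step and is prefix accurate at all steps. The implied constants are absolute.*

Without near ties, this gives the accuracy proposed in [8] for most posts of every prefix.

**COROLLARY 5.5.** *Suppose also that all pairs have |d| > η, and let 0 < ε, δ < 1. With O(η⁻² log(2/(εδ))) comparisons per step, the following holds at any given step with probability at least 1 − δ. For every r, all but δr of the best r posts are displayed within k(1 ± ε), where k is the rank of the post.*

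The same reviews also support filtering by date.

**COROLLARY 5.6.** *At step t of the mechanism of Theorem 5.4, any fixed interval of past posts can be ranked (ε,η)-accurately, with probability at least 1 − ε, using O_ε(η⁻² log⁷(t+1)) further comparisons.*

## 6. SYSTEM ARCHITECTURE

For i ≥ 0 put

$$m=2\lceil\varepsilon^{-5}\rceil,\qquad m_i=2^im,\qquad K_i=\lceil100/\varepsilon\rceil\,m_i,\qquad \sigma_i=\frac1{250(i+1)^2},\qquad S=2\sum_{i\ge0}\sigma_i .$$

Then m ≥ 512/ε and Σσ_i < 1/125. A level-i *block* is an interval (q, q+m_i] of posts, where q is a nonnegative multiple of m_i. The same interval, read as a set of steps, is a level-i *period*. Merges at level i use σ = σ_i and M = m_i².

**Block summaries.** The summary of a level-0 block is the merge of its posts. The summary of a higher block is the merge of the summaries of its two halves. At level i we use s = 2Σ_{j≤i} σ_j. For a block ending at e, the merge runs during the steps (e + m_i/2, e + m_i].

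**Period summaries.** The *core* of the period Q = (q, q+m_i] is the union of the level-i blocks inside (q + m_i − W, q − 2m_i]. It is live throughout Q, and

$$\text{at most }5m_i\text{ posts outside the core are live at some step of }Q.\tag{1}$$

Let Q′ be the level-(i+1) period containing Q. The core of Q contains that of Q′, and by (1) exceeds it by at most ten level-i blocks.

The summary of Q is the merge of the summaries of those blocks and the *head* of the summary of Q′, with s = S + 2Σ_{j≥i} σ_j. Its own head consists of the first K_i posts of its output, or all of them if there are fewer. The rest is its *tail*. If this cut splits a group, the part in the head keeps the leader. The merge runs during (q − m_i, q − m_i/2]. An empty core has an empty summary and needs no work.

**The front.** For each level-0 period Q = (q, q+m] we keep one sequence of groups, sorted by Lemma 4.1 with γ = σ₀η and M = m². It holds the head of the summary of Q and, as single posts, the posts counted in (1). Older material is inserted during (q − m/2, q], and later posts are inserted on arrival. Expired posts are hidden. We regard the front as a merge with σ = σ₀ and s = 2S + 2σ₀ that neither screens nor fuses.

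**The display.** At step t, let v_i be the summary of the level-i period containing t. The list shows the front, then the tails of v₀, v₁, v₂, …, and finally the remaining live posts, which are those discarded by screening.

The slots above ensure that all inputs of a merge are ready when it starts. Every merge has s < 1/25. If a merge with parameter s′ feeds one with parameters (σ, s), then s′ ≤ s − 2σ.

## 7. PROOFS

**Proof of Lemma 4.1:** Put u = γ/8. We keep anchors a₁ ≻ a₂ ≻ ⋯ with d(a_j, a_{j+1}) ≥ 2u. Every other post is attached to an anchor with |d| ≤ 4u. Listing each anchor followed by its attached posts gives an 8u-sorted sequence.

We use noisy binary search [11]: if comparisons err independently with probability at most 1/4, a post can be located among M sorted posts with error probability ζ using O(log(M/ζ)) comparisons.

A new post x has |d(x,a)| < u for at most one anchor a, by the triangle inequality. So either all odd or all even anchors have |d(x,a)| ≥ u. Search both sublists, answering each query by the majority of O(u⁻²) comparisons. With probability 1 − ζ one of the two searches is right. This gives at most six anchors that include the true neighbors of x.

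Estimate d(x,a) within u for each of them, with error probability ζ. If some estimate has absolute value at most 3u, attach x to that anchor. Otherwise all have |d| > 2u and known signs, and x becomes an anchor in its true place. If the answers are inconsistent, place x anywhere. Taking ζ = M⁻⁴/7 completes the proof. □

**Proof of Lemma 4.2:** Put β = σε. Choose O(β⁻¹ log M) lengths so that every length j has a chosen j′ with j ≤ j′ ≤ (1 + β/4)j. From each chosen initial segment sample O(β⁻² log M) members. For each sampled y, estimate d(leader, y) with error less than ση/2, and mark y if the estimate exceeds (s + σ/2)η. Reject if some segment has a marked fraction above sε + β/4.

By Hoeffding's inequality, with probability 1 − M⁻³ all estimates are accurate and all relevant sample fractions are within β/4 of the true ones. An s-pure group then passes. If the group is not (s+σ)-pure, then in some chosen segment the fraction of members with D(leader, y) > (s+σ)η exceeds (sε + β)/(1 + β/4) ≥ sε + 3β/4. The group is then rejected. □

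**Proof of Theorem 5.1:** (a) We may assume that Λ is large. Let J = ⌊log₃₂ √Λ⌋ and r_j = 32^j(L+1). The first ⌈n/√Λ⌉ posts arrive in decreasing order. Each later post draws an independent uniform j ∈ {1, …, J} and has rank r_j on arrival.

At age L the post and all earlier posts are listed, so its rank among the listed posts lies in [r_j, 2r_j]. With probability 1 − δ its position lies in [r_j/2, 4r_j]. These intervals are disjoint, so the position reveals j.

At least n(1 − 3/√Λ) independent indices are decoded in this way. By Fano's inequality, given the mechanism's coins, the comparison outcomes carry at least (1−δ) log₂J − 1 bits for each. The outcomes form a prefix-free binary code, so their entropy is at most their expected number. This proves (a).

(b) Let L′ = 8(L+1)/ε. Partition the posts into *buckets*, which are intervals of the true order, and keep the worst post of each bucket but the last as its boundary. A bucket with w posts above it has capacity c = ε(w + L′)/2 ≥ 4.

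Insert each post by binary search among the boundaries. Split an overfull bucket at its median, using linear-time selection [4]. Unite adjacent buckets whenever they hold together at most half the capacity of the upper one. Then w + L′ grows by a factor 1 + ε/4 over any two buckets. So there are O_ε(log Λ) buckets, and a search costs log₂log₂Λ + O_ε(1).

Capacities never decrease, and a new bucket is at most three quarters full. When a bucket splits, at least a quarter of its posts were therefore inserted since its creation. Splits cost O(1) per post.

Publish a new list every L+1 steps. A bucket with w ≥ L′ has at most εw posts and can be shown in any order. The other buckets hold at most 2L′ posts, which we order afresh. Select the better half, rounding up, and let w be its size. Cut the worse half into O(1/ε) intervals of size at most 1 + εw, and recurse on the better half. This costs O_ε(L′), which is O_ε(1) per step. □

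**Proof of Theorem 5.2:** *Lower bound.* If the last n/2 posts are poor, the best of the others must be shown first at the end. This needs Ω(n) comparisons, so we may assume λ ≤ log log n and n large.

Start with ⌈√n⌉ posts in decreasing order. Every later post is the worst so far, except for *test posts* at the multiples of ⌈8λ⌉ in [n/4, n/2]. Each test post arrives with a rank r_j = 32^j ≤ √n, where j ≥ 1 is arbitrary.

At age ⌈2λr_j⌉ this post has rank at most 2r_j. It is then due and has position at most 4r_j. At all times the best r_j − 1 posts beat it, and at most r_j/8 + 1 of them are not due. So it is never listed at a position smaller than r_j/4. Hence j is the least index k for which the post is among the first 4r_k at age ⌈2λr_k⌉.

The comparisons thus determine Ω(n/λ) indices with Ω(log n) values each. This needs Ω((n/λ) log log n) comparisons.

*Upper bound.* By Theorem 5.1(b) we may assume λ ≥ 8, and we round λ down to a power of two. Keep the listed posts in the structure of that theorem with L = 0. Listing a post then costs O_ε(log log n) on average.

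Let k_i = 2^{i+2}/λ for i ≥ i₀ = log₂λ − 2. Examine each dyadic interval I = (e − 2^i, e] of posts at step e + 2^i. Take as pivot the post at position 2k_i, or −∞ if there is none. List the unlisted posts of I that beat the pivot, or the best k_i of them if there are more. The pivot has rank between k_i and 4k_i among the listed posts. So a post left unlisted by this examination is beaten by at least k_i listed posts.

Consider a post of rank r and age a ≥ λr, and choose i with 2^{i+1} ≤ a < 2^{i+2}. The post has been examined at level i and r < k_i, so it is listed.

We claim that only O(n/λ) posts are ever listed. Level i₀ lists at most 4n/λ. Call I *active* if its level i exceeds i₀ and its examination lists some post x. Associate with it the dyadic interval

$$H=(e+2^{i-1},\ e+3\cdot2^{i-2}].$$

Since x was passed over at level i−1, at least k_{i−1} listed posts beat it from the start of H onward. A post of H listed at a level j ≤ i−3 beats a pivot of listed rank at most 4k_j ≤ k_{i−1}, so it beats x. It is also listed before I is examined. Since x is then listed, there are at most 4k_i such posts. Adding levels i−2, i−1 and i, at most 6k_i posts of H are listed at levels up to i.

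The maximal intervals H are disjoint. Fix one, arising at level i, and consider the active intervals whose own H lies inside it. All have level at most i, and all but two per level lie inside H. Together they list at most 6k_i + 2Σ_{j≤i} k_j = O(|H|/λ) posts. The claim follows.

It remains to implement the examinations. Keep a knockout tournament over the unlisted posts of I, built from those of its halves when I is examined. The paths to any k leaves contain O(k log(2^{i+1}/k)) nodes. Search depth first for posts that beat the pivot, stopping if k_i are found. In that case obtain the best k_i from Frederickson's algorithm [12], which finds the q best nodes of a binary heap with O(q) comparisons, followed by selection. Finally repair the paths of the removed posts.

An examination that lists k posts thus costs at most a constant times

$$1+k\log_2\frac{2^{i+1}}k\ \le\ 1+2k\log_2(i+1)+\frac{2^{i+1}}{(i+1)^2}.$$

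The total is O(n + (n/λ) log log n). □

**Proof of Theorem 5.3:** Make each post high or low by a fair coin, with two scores such that d(high, low) = 2η. If r posts are high, then A_r = B_r is the set of high posts. Guess that the first ⌊n/2⌋ posts of the output are high. An accurate list makes at most 2εr + |r − ⌊n/2⌋| wrong guesses. So the expected fraction of wrong guesses is at most 3ε + n^{−1/2} ≤ 4ε.

Let N_x count the comparisons involving x. Changing the label of x moves their win probabilities by 2η within [1/4, 3/4], which contributes Kullback–Leibler divergence at most 22η² each. The divergence between the two conditional laws of the run is thus at most 44η² E N_x. By the Bretagnolle–Huber inequality [16], the guess for x is wrong with probability at least ¼ exp(−44η² E N_x).

If the algorithm uses b comparisons per post, the mean of E N_x is 2b. Jensen's inequality gives 4ε ≥ ¼ exp(−88η²b), which is the first bound.

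With exact comparisons, a prefix-accurate list has total displacement at most Σ_{j<n} 2εj ≤ εn². One list is therefore accurate for at most (2e(εn+1))ⁿ ≤ (4eεn)ⁿ of the n! ≥ (n/e)ⁿ orders. This gives the second bound. □

**Proof of Theorem 5.4:** *Bandwidth.* In the fuse stage, w grows by a factor at least 1 + σε over any two consecutive output groups. A level-i merge handles at most K_{i+1} + 10m_i ≤ m_i² posts. So it outputs O(σ_i⁻¹ε⁻¹ log m_i) groups, whether or not it succeeds.

Level-0 block summaries and fronts need O(1) insertions per step, each costing O(η⁻² log m). Every other merge at level i has at most eleven summaries as input, and costs O(σ_i⁻⁶ε⁻⁴η⁻² log⁴m_i) by Lemmas 4.1 and 4.2. It has a slot of m_i/2 steps, and at most two merges per level are in progress at once. Spreading the work evenly gives a load per step of order

$$\eta^{-2}\varepsilon^{-4}\sum_{i\ge0}\frac{(i+1)^{12}(i+\log m)^4}{2^im}=O(\eta^{-2}).$$

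The slots have integer endpoints. So, with this budget rounded up, serving the earliest deadline first finishes every merge on time. The bandwidth is O(η⁻² log(1/ε)).

*A good event.* Fix t. The merges behind the display form a tree whose root is the front and whose leaves are the live posts. A level-i merge fails with probability at most m_i⁻³, whatever its input. Call a post *tainted* if it lies under a failed block summary of this tree.

List the level-i blocks of the tree in order of their best posts. Only the first r of them can meet A_r. Their failures are independent, since they depend on disjoint sets of comparisons and coins. By Doob's maximal inequality for running averages, with probability at least 1 − 1/m_i, fewer than r/m_i² of the first r fail, for all r. They then contain at most r/m_i posts.

Summing over levels, the following holds with probability at least 1 − 5/m ≥ 1 − ε:

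> The front and all v_i succeed, and for every r at most εr/20 posts of A_r are tainted.

We assume this event. The rest of the argument is deterministic.

*Purity.* In a successful merge with parameters (σ, s), the groups that pass screening are (s−σ)-pure. Fusing replaces a leader g by a later leader g′, and D(g′,y) ≤ ση + D(g,y). An initial segment of a fused group consists of whole input groups and one initial segment. Hence all output groups are s-pure, even if earlier merges failed. This also holds for the front, whose inputs are single posts and the head of v₀. Cutting off a head preserves purity, so no post in a head is discarded afterwards.

*Following the best posts.* Fix r, write A = A_r and B = B_r, and let z be the worst post of A. For a successful merge v, call an output group *high* if D(z, leader) ≤ s_vη. Let H_v be the sequence of posts in the longest initial run of high groups. For a failed merge let H_v be empty. For a leaf y let H_y = {y} ∩ A.

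Since s_v < 1/25, purity and the triangle inequality give

$$\text{every initial segment of }H_v\text{ has at most an }\varepsilon/25\text{ fraction outside }B.\tag{2}$$

In particular |H_v| ≤ (1 + ε/20)|H_v ∩ B|.

Let H_v⁻ be the union of the sets H_u over the children u of v, where a period summary contributes only the part in its head. We claim that for successful v,

$$|H_v^-\setminus H_v|\le\sigma_v\varepsilon\,|H_v|.\tag{3}$$

The groups forming H_v⁻ are (s_v − 2σ_v)-pure, so they pass screening. Let G be the last of them after sorting. Every group up to G has D(z, leader) ≤ (s_v − σ_v)η. So all output groups before the one containing G belong to H_v. If that output group is G alone, it belongs to H_v too. Otherwise the fuse rule bounds its size by σ_vε|H_v|. This proves (3).

*From a summary to the display.* Given an integer R between 1 and twice the number of live posts, let i be the largest level with K_i ≤ R, and put v = v_i. Let N be the set of live posts outside its core. If there is no such level, let v be the front and N = ∅. By (1), |N| ≤ εR/20.

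The display begins with the head of v and some posts of N, in some order, followed by the tail of v. Since R ≥ K_i,

$$\text{the first }R\text{ posts output by }v\text{ lie in the first }(1+\varepsilon/20)R\text{ positions}.\tag{4}$$

For the front, (4) is immediate. Moreover, every period summary v_j below v in the tree has K_j > R.

*Precision.* Take R = r. Let a_u ≤ r count the untainted posts of A under u. We show by induction up to v that

$$|H_u|\ge(1-s_u\varepsilon)\,a_u .$$

For a failed merge, a_u = 0. For a successful one, (3) gives |H_u| ≥ (1 − σ_uε)|H_u⁻|, and its children have parameters at most s_u − 2σ_u. Restricting a child to its head preserves the child's bound, because K_j > r. This completes the induction.

Since a_v ≥ (1 − ε/10)r, we get |H_v| ≥ (1 − ε/7)r. Consider the first min(r, |H_v|) posts of H_v. By (2), at most εr/25 of them are outside B. By (4), at most εr/20 lie beyond position r. So at least (1−ε)r of the first r positions hold posts of B.

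*Recall.* Take R = ⌊(1 + ε/20)|B|⌋. Every H_u has at most R posts, so no head below v cuts into it. An untainted post of A∖N that is missing from H_v therefore lies in H_u⁻∖H_u for some successful u.

The blocks of one level are disjoint, and there is one period summary per level and one front. By (2) and (3), the number of such posts is at most

$$3\Big(\sum_i\sigma_i\Big)\,\varepsilon\,(1+\varepsilon/20)\,|B|\le\varepsilon|B|/25.$$

Also |N| ≤ ε|B|/19, and at most ε|B|/20 posts of A are tainted. By (4), at most ε|B|/9 posts of H_v lie beyond position |B|. These four terms add up to less than ε|B|.

*Exact comparisons.* Take η = 1/4, so that B_r = A_r. Sort by binary insertion and omit screening. Every member of a group is then at least as good as its leader, so every merge succeeds and the good event always holds. □

**Proof of Corollary 5.5:** Use Theorem 5.4 with ε′ = εδ/8. Say that a post *crosses* j if exactly one of its rank and its position is at most j. At most 2ε′j posts cross j. Give each such crossing weight 1/j, so that those with j ≤ 2r weigh at most 4ε′r in total. A post of rank k ≤ r displaced by more than εk crosses at least εk values j ≤ 2k, and contributes at least ε/2. There are at most δr such posts. □

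**Proof of Corollary 5.6:** The maximal blocks inside the interval whose summaries are finished number O(1) per level, and leave O(m) posts uncovered. Merge these summaries and posts with σ = σ₀, s = S + 2σ₀ and M = max(t,m)². Append the discarded posts to the output. There are O_ε(log⁴(t+1)) input groups, which gives the cost. The accuracy proof of Theorem 5.4 applies with this merge in place of the front and no period summaries. □

## 8. RELATED WORK

The criteria of relative error, bounded bandwidth and low latency come from [8]. The theorem proved there needs no tolerance η, because normal scores have controlled gaps. Theorem 5.4 does not imply it. For arbitrary scores, Theorem 5.3 shows that a tolerance is necessary.

In our noise model, Falahatgar et al. [10] find a near-best item of a static collection with O(nη⁻² log(1/ε)) comparisons, where ε is the failure probability. A fully η-sorted list costs Θ(nη⁻² log n) [9]. Heckel et al. [14] study approximate recovery of the top k of a static collection, for a given k. Assadi and Wang [3] find the top items of a stream with little memory. Theorem 5.4 handles every k at every step, at the cost of finding one item. Spending more on the later rounds of a tournament is an idea of Feige et al. [11], and shrinking the tolerance along the rounds appears in [10].

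With exact comparisons, relative-error quantile summaries [7, 13, 18] answer rank queries in small space, but do not maintain a list of all items. Our block summaries follow the merge-and-prune scheme of Zhang and Wang [18]. Moving many items under one key is the idea behind Chazelle's soft heap [6], whose error is additive. Brodal's version [5] is the closest to our groups. Dyadic blocks for sliding windows appear in [1], and rebuilding in the background in [15]. We add to these tools the truncated period summaries, which remove the delay at constant cost, and screening, which keeps noise and near ties from spoiling the top of the list.

Assadi, Balkanski and Paes Leme [2] study online ranking with irrevocable positions, where adversarial order forces Ω(n²) inversions. Our mechanisms may revise positions.

## 9. CONCLUSIONS

In the model of Section 4, a constant number of comparisons per post keeps every prefix of a forum accurate up to near ties, with no delay and for any arrival order. Requiring every post to be near its rank costs an unbounded amount of either bandwidth or latency.

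Our constants are large, and we have not addressed the fairness and incentive questions of [8]. Arbitrary deletions cannot be supported at bounded cost, since repeatedly deleting the best post would sort the collection. We do not know whether bounded bandwidth is possible when each post announces its own expiry time on arrival.

## 10. REFERENCES

[1] A. Arasu and G. S. Manku. Approximate counts and quantiles over sliding windows. In *Proc. of PODS*, 2004.

[2] S. Assadi, E. Balkanski, and R. Paes Leme. Secretary ranking with minimal inversions. In *Proc. of NeurIPS*, 2019.

[3] S. Assadi and C. Wang. Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. In *Proc. of STOC*, 2020.

[4] M. Blum, R. Floyd, V. Pratt, R. Rivest, and R. Tarjan. Time bounds for selection. *J. Comput. Syst. Sci.*, 7(4), 1973.

[5] G. S. Brodal. Soft sequence heaps. In *Proc. of SOSA*, 2021.

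[6] B. Chazelle. The soft heap: an approximate priority queue with optimal error rate. *J. ACM*, 47(6), 2000.

[7] G. Cormode, Z. Karnin, E. Liberty, J. Thaler, and P. Veselý. Relative error streaming quantiles. In *Proc. of PODS*, 2021.

[8] A. Das Sarma, A. Das Sarma, S. Gollapudi, and R. Panigrahy. Ranking mechanisms in Twitter-like forums. In *Proc. of WSDM*, 2010.

[9] M. Falahatgar, A. Jain, A. Orlitsky, V. Pichapati, and V. Ravindrakumar. The limits of maxing, ranking, and preference learning. In *Proc. of ICML*, 2018.

[10] M. Falahatgar, A. Orlitsky, V. Pichapati, and A. T. Suresh. Maximum selection and ranking under noisy comparisons. In *Proc. of ICML*, 2017.

[11] U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 23(5), 1994.

[12] G. N. Frederickson. An optimal algorithm for selection in a min-heap. *Inf. Comput.*, 104(2), 1993.

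[13] E. Gribelyuk, P. Sawettamalya, H. Wu, and H. Yu. Near-optimal relative error streaming quantile estimation via elastic compactors. In *Proc. of SODA*, 2025.

[14] R. Heckel, M. Simchowitz, K. Ramchandran, and M. J. Wainwright. Approximate ranking from pairwise comparisons. In *Proc. of AISTATS*, 2018.

[15] M. H. Overmars and J. van Leeuwen. Worst-case optimal insertion and deletion methods for decomposable searching problems. *Inf. Process. Lett.*, 12(4), 1981.

[16] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[17] Y. Yue, J. Broder, R. Kleinberg, and T. Joachims. The K-armed dueling bandits problem. *J. Comput. Syst. Sci.*, 78(5), 2012.

[18] Q. Zhang and W. Wang. An efficient algorithm for approximate biased quantile computation in data streams. In *Proc. of CIKM*, 2007.
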